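# How many latent draws does a simulated score need? An efficiency staircase for approximate Bayesian computation in product models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, White and Prangle (2024) estimate intractable composite scores by importance sampling, and reuse the $N$ latent draws for every dataset in approximate Bayesian computation (ABC). This paper studies how $N$ must grow with the dimension $d$ of a sub-likelihood. Efficiency is measured against the exact score of that sub-likelihood, and the summary may be any function of the $N$ log-weights and complete-data scores. First, for product models with product proposals, under smoothness and moment conditions, the best efficiency is a staircase. If $d^{m-1}\ll N\ll d^m$, it converges to an explicit constant $e_m$, which sample cumulants of order at most $m$ attain. Under a non-degeneracy condition, the usual self-normalised estimator never passes the first step with polynomial $N$. Second, for state-space models with bounded log-densities and derivatives, and information proportional to $d$, efficiency $1-\delta$ is attainable with $d^{O(\log(1/\delta))}$ latent paths. An example shows that the order of this exponent is optimal. Third, consider lag-one pairs from $d$ independent stochastic volatility series, with a Gaussian product proposal and the parameter values of Li, White and Prangle. As $d\to\infty$, every polynomial $N$ loses more than half of the information about the scale parameter.

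Keywords: Approximate Bayesian computation; Composite scores; Cumulants; Godambe information; Importance sampling; Lower bound.

## 1 Introduction

Composite likelihood methods replace an intractable likelihood by the marginal likelihoods of subsets of the data, called sub-events below. Ruli, Sartori and Ventura (2016) use a composite score as the summary statistic in ABC. Li, White and Prangle (2024), hereafter LWP, stack several composite scores. They show that the resulting posterior attains the Godambe information of the best linear combination.

In a latent variable model, even the score of a sub-event is an integral. Let $Y$ be a sub-event with latent vector $X$ and joint density $f(x,y;\theta)$. Draw $X^{(1)},\dots,X^{(N)}$ from a proposal $q$, independently of each other and of $Y$, and compute

$$
L_i=\log\frac{f(X^{(i)},Y;\theta_0)}{q(X^{(i)})},\qquad U_i=\partial_\theta\log f(X^{(i)},Y;\theta_0).\tag{1}
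$$

LWP estimate the score by

$$
\widehat S=\sum_{i=1}^N U_ie^{L_i}\Big/\sum_{i=1}^N e^{L_i},\tag{2}
$$

using the same draws for the observed dataset and all simulated ones. Their Theorem 2.2 gives a relative error of order $N^{-1/2}$ in the difference between simulated and observed summaries, so $N$ need not grow with the number of sub-events. That result holds the size of a sub-event fixed. LWP also suggest multivariate states and blocks of increasing length, which raises the question of what happens when this size $d$ grows.

Importance weights are known to collapse in high dimension (Bengtsson, Bickel and Li 2008; Agapiou et al. 2017). Chatterjee and Diaconis (2018) show that the standard estimators typically need a sample size exponential in the Kullback–Leibler divergence between target and proposal. Block and Shetty (2026) give worst-case lower bounds for estimating a normalising constant under divergence constraints. Methods that avoid the exponential cost commonly move the particles or exploit known locality (Beskos, Crisan and Jasra 2014; Rebeschini and van Handel 2015). Reused importance samples in fixed dimension are analysed by Sung and Geyer (2007).

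These results do not settle the question for ABC. A summary can be a poor estimate of the score and still be informative, because observed and simulated data are distorted alike. Nor does it have to be the ratio (2): any functions of (1) can be stacked and combined optimally. A lower bound must therefore cover all such functions in one known model. It must also allow for the noise that cancels when draws are reused.

This paper has three results. The first, in Section 2, is such a lower bound for product models, with a matching construction. The best efficiency rises in steps, and the steps occur at integer powers of $d$. The second, in Section 3, extends the construction to state-space models with bounded log-densities and derivatives. The third, in Section 4, consists of two examples. One shows that the exponent in Section 3 has the optimal order. The other shows that in a multivariate stochastic volatility model no polynomial budget need come close to full efficiency.

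The construction adapts known ideas. Cumulant expansions of importance-weighted averages go back at least to Zwanzig (1954), and the second-order case resembles the ensemble Kalman filter (Evensen 1994). Continuing a Taylor series through a zero-free region is the interpolation method of Barvinok (2016). The lower bound is related to the moment-matching bounds for weak-signal models of Bandeira, Niles-Weed and Rigollet (2020) and Balanov, Bendory and Edidin (2026). Those concern the amount of data needed to recover a parameter, whereas here the result is the exact fraction of Fisher information that survives a Monte Carlo computation. A staircase at integer powers of the dimension also occurs in kernel regression (Ghorbani et al. 2021).

## 2 Efficiency of simulated scores

### 2.1 Notations

The parameter $\theta$ is scalar. For a vector parameter the results apply along each direction. Expectations are taken at the true value $\theta_0$. Let $S=S(Y)$ be the exact score of the sub-event, $\mathbf X=(X^{(1)},\dots,X^{(N)})$ and $V_i=(L_i,U_i)$.

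A *rule* is a real, square-integrable statistic $\Psi=\Psi(V_1,\dots,V_N)$. Its form may depend arbitrarily on the model, $\theta_0$, $d$ and $N$. Its efficiency is

$$
\operatorname{eff}(\Psi)=\frac{\{E(\Psi S)\}^2}{E(S^2)\,E\{\operatorname{Var}(\Psi\mid\mathbf X)\}},\tag{3}
$$

with $0/0=0$. Write $e(d,N)=\sup_\Psi\operatorname{eff}(\Psi)$. We call $N$ *polynomial* if $N=O(d^\alpha)$ for some $\alpha$.

Definition (3) has two interpretations. First, let $\Psi'$ be computed from an independent copy $Y'$ of $Y$ and the same draws. Then (3) is the squared correlation of $\Psi-\Psi'$ with $S(Y)-S(Y')$. These are the deviations compared in LWP's Theorem 2.2.

Second, average $\Psi$ over $n$ independent sub-events, each with its own draws, and hold the draws fixed across datasets as in LWP's equation (3). By the law of large numbers, the Godambe information of this average, divided by the Fisher information, tends to (3). Under the regularity conditions of Li and Fearnhead (2018), this is the relative precision of the summary-based posterior. A linear combination of rules is a rule, so $e(d,N)$ also bounds the optimal combination of any finite stack.

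### 2.2 The efficiency staircase

In a *product model* the sub-event consists of $d$ independent copies $(X_t,Y_t)$ of a fixed model, and the proposal draws the coordinates independently from a fixed density $q$. Each coordinate may be a vector, such as a lag-$k$ pair from one of $d$ independent series. Then

$$
S=\sum_{t=1}^d s(Y_t),\qquad V_i=\sum_{t=1}^d v(X_t^{(i)},Y_t),
$$

where $v=(\ell,u)$ holds the log-weight and complete-data score of one coordinate. Theorem 2.1 allows $v$ to be any fixed vector-valued function. It may therefore include scores for several parameters, evaluated at any fixed pilot values.

For a multi-index $\nu$, let $\kappa_\nu(y)$ be the joint cumulant of $v(X,y)$ when $X\sim q$. Assume the following.

**(C1)** $Es(Y_1)=0$ and $0<Es(Y_1)^2<\infty$. All moments of $v(X,Y_1)$ are finite when $X\sim q$ is independent of $Y_1$.

**(C2)** The proposal and the law of $Y_1$ are carried by connected open Euclidean sets, on which they have continuous positive densities. The functions $v(\cdot,y)$ and $\kappa_\nu$ are continuously differentiable on these sets.

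Let $\|\cdot\|$ be the $L^2$ norm under the law of $Y_1$. Let $\Pi_m$ be the orthogonal projection onto

$$
\mathcal K_m=\operatorname{span}\{1,\ \kappa_\nu:1\le|\nu|\le m\},\qquad\text{and put}\qquad e_m=\frac{\|\Pi_ms\|^2}{\|s\|^2}.
$$

Let $\widehat k_\nu$ be the unbiased sample cumulants, or $k$-statistics, of $V_1,\dots,V_N$.

**Theorem 2.1.** *Consider a product model satisfying (C1) and (C2). Fix an integer $m\ge1$ and let $d\to\infty$.*

*(a) If $N=o(d^m)$, then $\limsup e(d,N)\le e_m$.*

*(b) If $N/d^{m-1}\to\infty$, a fixed linear combination $\Psi$ of $\{\widehat k_\nu:1\le|\nu|\le m\}$ has $\liminf\operatorname{eff}(\Psi)\ge e_m$.*

*Hence $e(d,N)\to e_m$ whenever both conditions hold.*

All proofs are in the Supplement. The idea for (a) is as follows. Given $Y$, the standardised cumulant of order $m+1$ of $V_i$ varies between datasets by $O_p(d^{-m/2})$, so $o(d^m)$ draws cannot detect its variation. The harder step is that the denominator of (3) omits the variance due to $\mathbf X$ alone. A rule could have an enormous total variance that almost cancels between datasets. A maximal correlation inequality shows that such rules gain nothing.

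**Remark 1.** The summary in (b) has a dimension that depends on neither $d$ nor $N$. Its coefficients need not be known, since the optimal combination of the stack $\{\widehat k_\nu\}$ does at least as well.

**Remark 2.** Suppose $v(x,y)$ is affine in a statistic $T(y)$, as for exponential family measurements with densities taken relative to their base measure. Then $\mathcal K_m$ consists of polynomials in $T$ of degree at most $m$. So $o(d^m)$ draws are asymptotically worth no more than the sample moments of $T(Y_t)$ up to order $m$.

### 2.3 The self-normalised estimator

Let $\bar u(y)=\int u(x,y)q(x)\,dx$, which belongs to $\mathcal K_1$.

**Theorem 2.2.** *Consider a product model satisfying (C1) and (C2) with $v=(\ell,u)$. For $X\sim q$ independent of $Y_1$, suppose that $E\operatorname{Var}\{v(X,Y_1)\mid Y_1\}$ is nonsingular and that $\ell(X,Y_1)$ is not almost surely of the form $a(X)+b(Y_1)$. If $d,N\to\infty$ with $N$ polynomial, then*

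$$
\limsup\operatorname{eff}(\widehat S)\le\operatorname{corr}^2\{\bar u(Y_1),s(Y_1)\}\le e_1,
$$

*where the correlation is read as zero if $\bar u$ is constant.*

When $\theta$ enters only the latent distribution, $u$ does not depend on $y$. Under these conditions the efficiency of (2) then tends to zero, however large the power of $d$.

## 3 Application to state-space models

The cumulant rule uses only the totals (1), so it can be applied when the likelihood does not factorise. Let $Y=(Y_1,\dots,Y_d)$ be a block of consecutive observations from a state-space model. Draw $N$ complete latent paths from the latent law at $\theta_0$.

**(C3)** The latent Markov chain has a standard Borel state space, and has initial and transition densities with respect to a probability measure $\lambda$. The logarithms of these densities and of the measurement density are bounded at $\theta_0$, as are their $\theta$-derivatives. Differentiation under the integral sign is valid.

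**Theorem 3.1.** *Assume (C3) and $E(S^2)\ge cd$ for some $c>0$ and all large $d$. There are $C<\infty$ and $\rho<1$ with the following property. For each $m\ge1$ there are real numbers $a_0,\dots,a_{m-1}$ and $C_m$, independent of $d$ and $N$, such that for all large $d$ and all $N\ge m$,*

$$
1-\operatorname{eff}\Big(\sum_{j=0}^{m-1}a_j\widehat k_{(j,1)}\Big)\le C\rho^m+C_m\frac{d^{m-1}}N.
$$

Here $\widehat k_{(j,1)}$ has order $j$ in the log-weight and order one in the complete-data score. Taking $m$ proportional to $\log(1/\delta)$ and $N=d^m$ gives efficiency at least $1-\delta$ for all large $d$. No resampling or Markov moves are used.

The proof raises the importance weights to a power $\beta$. The resulting tempered score is analytic in $\beta$, uniformly in $d$. Its derivatives at $\beta=0$ are cumulants, and its value at $\beta=1$ is $S$.

## 4 Examples

### 4.1 A bounded model

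Let one coordinate $(x,y)\in(-1,1)^2$ have density proportional to $\exp\{x(\theta+y)\}$, relative to the uniform law for $x$ and the arcsine law for $y$. Take $\theta_0=0$ and use the latent law as the proposal. Let $\alpha(\delta)$ be the infimum of the $\alpha\ge0$ for which $\liminf_d e(d,\lceil d^\alpha\rceil)\ge1-\delta$.

**Theorem 4.1.** *In this product model the following hold.*

*(a) $\operatorname{eff}(\widehat S)\to0$ for every polynomial $N\to\infty$, whereas $e_2>0.99$.*

*(b) $1-e_m\ge c(\sqrt{1+\pi^2}-\pi)^{2m}$ for some $c>0$ and all $m$.*

*(c) $\alpha(\delta)/\log(1/\delta)$ is bounded above and away from zero as $\delta\to0$.*

Thus, for polynomial $N\gg d$, the same draws give limiting efficiency zero through (2) and more than 99% through second-order cumulants. The model satisfies (C3), so the order of the exponent in Section 3 cannot be improved by any rule.

### 4.2 Stochastic volatility model

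Consider $d$ independent stationary series, each following

$$
Y_j=\sigma e^{X_j/2}\varepsilon_j,\qquad X_j=\gamma X_{j-1}+\tau\eta_j,
$$

with independent standard normal $\varepsilon_j,\eta_j$, $|\gamma|<1$ and $\sigma,\tau>0$. The sub-event contains one lag-$k$ pair from each series, and $\theta=\log\sigma^2$. Draw the latent pairs independently from any fixed nonsingular bivariate Gaussian law. Let $v$ contain the log-weight and the complete-data scores for all three parameters, computed from Lebesgue densities at any fixed pilot value.

**Theorem 4.2.** *Put $a=\tau^2(1+\gamma^k)/\{2(1-\gamma^2)\}$. For every polynomial $N$,*

$$
\limsup_{d\to\infty}e(d,N)\le\Big(a+\frac{\pi^2}4\Big)\frac{e^{-a}(1+e^{-a})}{1-e^{-a}}.
$$

LWP use $\tau^2=0.25$ and $\gamma=0.95$. For $k=1$ this gives $a=2.5$ and a bound below $0.49$. The bound tends to zero exponentially as $a$ grows.

By Remark 2, polynomial budgets reveal only polynomial statistics of the squared observations. These miss much of the score, because a lognormal law is not determined by its moments (Heyde 1963).

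## 5 Discussion

Reusing latent draws makes their number independent of the number of sub-events. In product models, Theorem 2.1 gives the price that remains in the size of a sub-event. Optimal combination can improve greatly on the self-normalised estimator, but each further order of cumulants costs another factor of $d$.

The lower bound applies to rules that see the data and the draws only through $V_1,\dots,V_N$. It does not restrict methods that split the sub-event into coordinates, adapt the proposal to each dataset, or resample. It is asymptotic in $d$, so it does not conflict with LWP's univariate experiments.

Several cases remain open. When $N$ is of exact order $d^m$, the theorem only places the limit points of $e(d,N)$ between $e_m$ and $e_{m+1}$. The staircase is not proved for dependent coordinates or dependent sub-events. If one set of draws serves all sub-events, as in LWP's Section 2.5, the efficiency given those draws is random, and (3) is only an averaged version of it. The superpolynomial budget needed in Section 4.2 is also unknown.

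## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32.

Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Bally, V., Caramellino, L. and Poly, G. (2018). Convergence in distribution norms in the CLT for non identical distributed random variables. *Electron. J. Probab.* 23.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions.* Springer.

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections* 2.

Beskos, A., Crisan, D. and Jasra, A. (2014). On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* 24.

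Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Evensen, G. (1994). Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.* 99.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

Han, G. and Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory* 52.

Heyde, C. C. (1963). On a property of the lognormal distribution. *J. R. Stat. Soc. B* 25.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

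Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* 105.

Li, W., White, R. and Prangle, D. (2024). Optimal combination of composite likelihoods using approximate Bayesian computation with application to state-space models. arXiv:2404.02313.

McCullagh, P. (1987). *Tensor Methods in Statistics.* Chapman and Hall.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25.

Ruli, E., Sartori, N. and Ventura, L. (2016). Approximate Bayesian computation with composite score functions. *Stat. Comput.* 26.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Ann. Inst. Statist. Math.* 11.

Sung, Y. J. and Geyer, C. J. (2007). Monte Carlo likelihood inference for missing data models. *Ann. Statist.* 35.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

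Zwanzig, R. W. (1954). High-temperature equation of state by a perturbation method. I. *J. Chem. Phys.* 22.

# Supplement

## A Proof of Theorem 2.1

### A.1 Notations and set-up

Write $\mathrm{TV}$ for total variation distance, $H$ for the $L^2$ distance between square-root densities, and $\phi_\Gamma$ for the $N(0,\Gamma)$ density. Recall that

$$
\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\min\{N\,\mathrm{TV}(P,Q),\ \sqrt N\,H(P,Q)\}.
$$

We first isolate the part of the output that is common to all datasets. Under the product of $q$ and the law of $Y_1$, each component of $v$ is the sum of a function of $x$, a function of $y$, and an interaction term with zero conditional mean given either argument. Change linear coordinates so that a first group of components, $G$, has linearly independent interaction terms, and the others have none. Write the latter as $a_j(x)+b_j(y)$ with $E_qa_j=0$, and let $F(x)$ be a basis of the span of the $a_j$. These functions have continuously differentiable versions by (C2).

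The vector $v$ is a linear function of $(F,G,b)$. Conversely, $(F,G)$ is a linear function of $(v,b)$, and each $b_j$ lies in $\mathcal K_1$. Replacing $v$ by $(F,G,b)$ therefore preserves every $\mathcal K_m$ and can only enlarge the class of rules. We make this replacement for part (a). Any of the three groups may be empty.

For independent $X\sim q$, $Y_1$ and $Y_1'$, the matrix

$$
E\operatorname{Var}\big\{\big(F(X),G(X,Y_1),G(X,Y_1')\big)\mid Y_1,Y_1'\big\}\quad\text{is nonsingular}.\tag{4}
$$

To see this, suppose $\alpha^TF+\xi^TG(X,Y_1)+\xi'^TG(X,Y_1')$ is a function of $(Y_1,Y_1')$. Its interaction term in $(X,Y_1)$ vanishes, so $\xi=0$. Likewise $\xi'=0$, and then $\alpha=0$.

Write $V_i=(F_i,G_i,B)$ for the sums over the $d$ coordinates, so that $B=\sum_tb(Y_t)$. Put $\mathbf F=(F_i)_{i\le N}$ and $\mathbf G=(G_i)_{i\le N}$. An independent dataset $Y'$ with the same draws gives $(\mathbf F,\mathbf G',B')$. Finally, draw $\mathbf G^*$ from the conditional law of $\mathbf G'$ given $(\mathbf F,Y')$, using independent randomness.

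### A.2 Lemmas

The first lemma is a conditional Edgeworth expansion. Its proof follows standard lines (Bhattacharya and Ranga Rao 1976; Bally, Caramellino and Poly 2018).

**Lemma 1.** *Let $(X_t,\omega_t)$ be i.i.d., with $X_t$ independent of $\omega_t$. Let the law of $X_t$ be carried by a connected open set, on which it has a continuous positive density. Let $w(x,\omega)\in\mathbb R^l$ be continuously differentiable in $x$ and have all moments, with $\Gamma=E\operatorname{Var}(w\mid\omega)$ nonsingular. Denote by $\mu_d$ the conditional law, given $\omega_{1:d}$, of*

$$
d^{-1/2}\sum_{t=1}^d\widetilde w_t,\qquad \widetilde w_t=w(X_t,\omega_t)-E\{w(X_t,\omega_t)\mid\omega_t\}.
$$

*For each $A>0$ there are an integer $M\ge2$ and a family of probability densities $p_{d,c}$ with the following properties. If $c$ lists the cumulants of $\mu_d$ of orders $2,\dots,M$, minus those of $\phi_\Gamma$, then*

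*(i) $\mathrm{TV}(\mu_d,p_{d,c})=O_p(d^{-A})$;*

*(ii) $\sup|p_{d,c}/\phi_\Gamma-1|=o_p(1)$;*

*(iii) $H(p_{d,c},p_{d,c^*})=O_p(|c-c^*|+d^{-A})$ for any $c^*$ with the same law as $c$.*

*Proof.* The entries of $c$ of order two are $O_p(d^{-1/2})$, and those of order $j\ge3$ are $O_p(d^{1-j/2})$. Put $P_c(\xi)=\sum_\nu c_\nu(i\xi)^\nu/\nu!$. Define $Q_c$ by requiring $\phi_\Gamma(1+Q_c)$ to have Fourier transform

$$
e^{-\xi^T\Gamma\xi/2}\sum_{j=0}^MP_c(\xi)^j/j!.\tag{5}
$$

Then $Q_c(z)$ is a polynomial in $(c,z)$, and $Q_0=0$.

*Low frequencies.* Let $|\xi|\le d^{1/12}$. With probability tending to one, $\max_tE(|\widetilde w_t|^2\mid\omega_t)\le d^{1/2}$. On this event each factor of $\widehat\mu_d(\xi)$ is within $1/2$ of one. Expanding the logarithm of each factor gives

$$
\log\widehat\mu_d(\xi)=-\tfrac12\xi^T\Gamma\xi+P_c(\xi)+O\Big((|\xi|/\sqrt d)^{M+1}\sum_tE(|\widetilde w_t|^{M+1}\mid\omega_t)\Big).
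$$

Uniformly in this range, the remainder is $O_p(d^{1-5(M+1)/12})$ and $P_c=O_p(d^{-1/4})$. Thus $\widehat\mu_d$ differs from (5) by $e^{-\xi^T\Gamma\xi/2}O_p(d^{-A'})$, where $A'\to\infty$ as $M\to\infty$.

*High frequencies.* For each $\xi\ne0$, the gradient $\nabla_x(\xi^Tw)$ is nonzero with positive probability. Otherwise connectedness would give $\xi^T\Gamma\xi=0$. Apply this repeatedly, with $\xi$ orthogonal to the Jacobian columns obtained so far. It follows that the Jacobian of $\sum_{t\le l}w(x_t,\omega_t)$ in $(x_1,\dots,x_l)$ has rank $l$ with positive probability.

By the inverse function theorem there is therefore an $\epsilon>0$ such that, with positive probability, the conditional law of this sum dominates $\epsilon$ times the uniform law on some ball of radius $\epsilon$. Split the coordinates into blocks of size $l$. With probability tending to one, a fixed positive fraction of the blocks have this property.

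Write the law of each such block as a mixture containing its uniform component. Except with exponentially small conditional probability, at least $c_1d$ uniform components are selected, for a constant $c_1>0$. Hence $\mu_d=\mu'+\mu''$, where $\mu''$ has exponentially small mass and

$$
|\widehat{\mu'}(\xi)|\le|\chi(\xi/\sqrt d)|^{c_1d}.
$$

Here $\chi$ is the characteristic function of the uniform law on the ball. It is square-integrable and satisfies $|\chi(\xi)|\le\exp\{-c_2\min(|\xi|^2,1)\}$. The integral of $|\widehat{\mu'}|$ over $|\xi|>d^{1/12}$ is thus $O\{d^{l/2}\exp(-c_3d^{1/6})\}$. The corresponding integral for (5) is also smaller than any power of $d$.

*Conclusion.* By Fourier inversion, the density of $\mu'$ is uniformly within $O_p(d^{-A'})$ of $\phi_\Gamma(1+Q_c)$. Integrating over $|z|\le d$ gives an error $O_p(d^{l-A'})$. By Markov's inequality, $\mu_d(|z|>d)=O_p(d^{-j})$ for every $j$. The same holds for the integral of $\phi_\Gamma(1+|Q_c|)$ over $|z|>\log d$.

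Take $A'\ge A+l$ and define

$$
p_{d,c}(z)\propto\phi_\Gamma(z)\{1+Q_c(z)1_{\{|z|\le\log d\}}\}
$$

when $\sup_{|z|\le\log d}|Q_c|\le1/2$. Otherwise put $p_{d,c}=\phi_\Gamma$. This supremum is $O_p\{d^{-1/2}(\log d)^C\}$, and the normalising constant is $1+O_p(d^{-A})$. This proves (i) and (ii). For bounded $c,c^*$ we have $|Q_c-Q_{c^*}|\le C|c-c^*|(1+|z|)^C$. Since the square root is Lipschitz on $[1/2,3/2]$, (iii) follows. ∎

**Lemma 2.** *Let $N=o(d^m)$, let $r\in L^2$ be orthogonal to $\mathcal K_m$, and put $R=d^{-1/2}\sum_tr(Y_t)$. Then*

$$
\sup_{|\psi|\le1}|E\{R\,\psi(V_1,\dots,V_N)\}|\to0.
$$

*Proof.* Let the vector $h$ be an orthonormal basis of the mean-zero functions in $\mathcal K_m$, and let $T=d^{-1/2}\sum_th(Y_t)$. We first show that

$$
E|E(R\mid T)|\to0.\tag{6}
$$

This is immediate if $h$ is empty. Otherwise fix $\eta\in(0,1)$. Write $T=T_1+T_2$ and $R=R_1+R_2$, where the second terms come from the last $\lfloor\eta d\rfloor$ coordinates. Lemma 1, applied to $h(Y_t)$ with constant $\omega_t$, shows that $T_2$ converges to $N(0,\eta I)$ in total variation. Uniformly in $|\psi|\le1$,

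$$
|E\{R\psi(T)\}|\le\sqrt\eta\,\|r\|+|E\{R_1\psi_\eta(T_1)\}|+o(1),
$$

where $\psi_\eta=\psi*\phi_{\eta I}$ is bounded by one and $\eta^{-1/2}$-Lipschitz.

Because $r\perp h$, the pair $(R_1,T_1)$ converges in law to a centred Gaussian pair $(R_\infty,T_\infty)$ with independent members. Under a Skorokhod coupling, the middle term is at most

$$
E|R_1-R_\infty|+E\{|R_\infty|\min(2,\eta^{-1/2}|T_1-T_\infty|)\}\to0.
$$

Letting $\eta\to0$ proves (6).

Now let $\widetilde Y$ be a conditionally independent copy of $Y$ given $T$. The laws of $V_i$ given $Y$ and given $\widetilde Y$ have the same cumulants up to order $m$. In particular they have the same mean and the same $B$. Their cumulants of order $j>m$ differ by $O_p(\sqrt d)$, since both datasets have i.i.d. coordinates.

Apply Lemma 1 to $w=(F,G)$ with $A=m$. For the two datasets, $|c-c^*|=O_p(d^{-m/2})$. The total variation distance $\Delta$ between the two conditional laws of $(V_1,\dots,V_N)$ therefore satisfies

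$$
\Delta=O_p(Nd^{-m}+\sqrt N\,d^{-m/2})=o_p(1).
$$

With $\bar\psi(Y)=E(\psi\mid Y)$,

$$
E(R\psi)=E[R\{\bar\psi(Y)-\bar\psi(\widetilde Y)\}]+E\{E(R\mid T)\bar\psi(\widetilde Y)\}.
$$

The first term is at most $2\|r\|(E\Delta^2)^{1/2}$ in modulus, which tends to zero. The second tends to zero uniformly by (6). ∎

**Lemma 3.** *For polynomial $N$ there is a constant $C_0$ such that, uniformly over complex $\psi$ with $|\psi|\le1$,*

$$
E|\psi(\mathbf F,\mathbf G',B')-\psi(\mathbf F,\mathbf G^*,B')|^2\le C_0E|\psi(\mathbf F,\mathbf G',B')-\psi(\mathbf F,\mathbf G,B)|^2+o(1).
$$

*Proof.* If $G$ is empty, the left side is zero. Otherwise condition on $(Y,Y')$, so that the triples $(F_i,G_i,G_i')$ are i.i.d. Centre them and divide by $\sqrt d$. By (4) and Lemma 1, their joint law is within $o_p(1)$ in total variation of $p^{\otimes N}$, where $1/2\le p/\phi_\Gamma\le2$ with probability tending to one.

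Under $\phi_\Gamma$, the maximal correlation of $G_1$ and $G_1'$ given $F_1$ equals their largest conditional canonical correlation. This is a constant $\rho_0<1$ by (4). Equivalently, given any value of $F_1$, every square-integrable $g$ satisfies

$$
\inf_{a\in\mathbb C}E|g(G_1')-a|^2\le(1-\rho_0^2)^{-1}\inf_{a(\cdot)}E|g(G_1')-a(G_1)|^2.
$$

Comparing densities gives the same inequality under $p$, with constant $C_1=4/(1-\rho_0^2)$. So under $p$ the conditional maximal correlation is at most $(1-1/C_1)^{1/2}$.

For independent pairs, the maximal correlation of the two vectors is the largest of the individual maximal correlations (Witsenhausen 1975). Hence, under $p^{\otimes N}$, the function $g=\psi(\mathbf F,\mathbf G',B')$ satisfies

$$
\inf_aE|g-a(\mathbf F)|^2\le C_1\inf_aE|g-a(\mathbf F,\mathbf G)|^2.
$$

Both infima can be restricted to $|a|\le1$. The inequality therefore holds under the true conditional law, up to a bounded $o_p(1)$ error that does not depend on $\psi$.

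The conditional law of $\mathbf G'$ given $(\mathbf F,Y,Y')$ does not involve $Y$. The left side is thus half the conditional mean of $|g-\psi(\mathbf F,\mathbf G^*,B')|^2$. On the right take $a=\psi(\mathbf F,\mathbf G,B)$, and average over $(Y,Y')$. ∎

### A.3 Proof of the theorem

*Part (a).* Take any sequence of rules, scaled so that $E\operatorname{Var}(\Psi\mid\mathbf X)=1$. Rules for which this quantity is zero have zero efficiency. Let $r=s-\Pi_ms$, and define $R$ as in Lemma 2. We show that $E(\Psi R)\to0$.

Put $D=\Psi-\Psi'$, so that $ED^2=2$ and $E(\Psi R)=E(DR)$. With $\Psi^*=\Psi(\mathbf F,\mathbf G^*,B')$, write

$$
D=W_1-W_2,\qquad W_1=\Psi-\Psi^*,\qquad W_2=\Psi'-\Psi^*.
$$

Lemma 3 with $\psi=e^{it\Psi}$ gives $1-E\cos(tW_2)\le C_0t^2+o(1)$, uniformly in $t$. For $\epsilon>0$, the truncation inequality for characteristic functions yields

$$
P(|W_2|>2/\epsilon)\le\frac1\epsilon\int_{-\epsilon}^{\epsilon}\{1-E\cos(tW_2)\}\,dt\le C_0\epsilon^2+o(1).
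$$

Thus $W_2$ is tight, and so is $W_1=D+W_2$.

Let $[\cdot]_K$ denote truncation to $[-K,K]$. The difference $[W_1]_K-[W_2]_K$ lies between $0$ and $D$, and equals $D$ when $\max_j|W_j|\le K$. Hence

$$
|E(DR)-E([W_1]_KR)+E([W_2]_KR)|\le\big\{2E(R^2;\ \max_j|W_j|>K)\big\}^{1/2}.\tag{7}
$$

The variables $R^2$ are uniformly integrable, by the central limit theorem and $ER^2=\|r\|^2$. So the limit superior of the right side of (7) tends to zero as $K\to\infty$.

Now fix $K$. The variable $W_2$ is independent of $Y$, so $E([W_2]_KR)=0$. Averaging $[W_1]_K$ over $(Y',\mathbf G^*)$ gives a function of $(\mathbf F,\mathbf G,B)$ that is bounded by $K$. By Lemma 2, $E([W_1]_KR)\to0$. This proves $E(\Psi R)\to0$.

Since $Y$ is independent of $\mathbf X$, the Cauchy–Schwarz inequality now gives

$$
d^{-1/2}|E(\Psi S)|=\Big|E\Big[\{\Psi-E(\Psi\mid\mathbf X)\}\,d^{-1/2}\sum_t\Pi_ms(Y_t)\Big]\Big|+o(1)\le\|\Pi_ms\|+o(1).
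$$

As $ES^2=d\|s\|^2$, part (a) follows.

*Part (b).* Return to the original $v$. A $k$-statistic of order $j$ is a U-statistic of degree $j$. Its kernel is a homogeneous polynomial of degree $j$, and is translation invariant when $j\ge2$ (McCullagh 1987, Chapter 4). The variance of such a U-statistic is at most $j/N$ times that of its kernel (Hoeffding 1948). Therefore, for $|\nu|=j$,

$$
\operatorname{Var}(\widehat k_\nu\mid Y)\le\frac{C_j}N E\{|V_1-E(V_1\mid Y)|^{2j}\mid Y\}.\tag{8}
$$

Unconditionally, $V_1-E(V_1\mid Y)$ is a sum of $d$ centred i.i.d. vectors with all moments. The right side of (8) thus has mean $O(d^j/N)$.

Write $\Pi_ms=a_0+\sum_\nu a_\nu\kappa_\nu$ and take $\Psi=\sum_\nu a_\nu\widehat k_\nu$. Cumulants add over independent coordinates, so $E(\Psi\mid Y)=\sum_t\Pi_ms(Y_t)-da_0$. It follows that

$$
E(\Psi S)=d\|\Pi_ms\|^2,\qquad E\operatorname{Var}(\Psi\mid\mathbf X)\le\operatorname{Var}\Psi=d\|\Pi_ms\|^2+O(d^m/N).
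$$

The last term is $o(d)$, which proves (b). ∎

## B Proof of Theorem 2.2

Centre $(L_j,U_j,L_j',U_j')$ at its mean given $(Y,Y')$ and divide by $\sqrt d$. Denote the result by $(l_j,u_j,l_j',u_j')$. It is a linear function of the standardised triple in Lemma 3. By Lemma 1, outside an event of vanishing probability, we may take these vectors to be conditionally i.i.d., with a density that is uniformly $1+o_p(1)$ relative to a fixed Gaussian law.

Under that Gaussian law, write $u_j=\beta l_j+\zeta_j$ with $\zeta_j$ independent of $l_j$, and likewise $u_j'=\beta l_j'+\zeta_j'$. Since $\ell$ has a nonzero interaction term, $(l_j,l_j')$ is nonsingular. Moreover,

$$
\operatorname{Var}(\zeta_j\mid l_j,l_j')>0.\tag{9}
$$

Indeed, a relation $u_j=al_j+bl_j'$ would force $b=0$ by the argument for (4). It would then contradict the assumed nonsingularity.

Let $I$ and $I'$ be the indices maximising $l_j$ and $l_j'$. The marginal tails are asymptotic to those of the same Gaussian law. By the Poisson limit for Gaussian extremes, $l_I-l'_{I'}=o_p(1)$, and each maximum exceeds its runner-up by at least $1/\log N$ with probability tending to one. A nonsingular Gaussian pair is tail independent (Sibuya 1960), and a bounded density ratio preserves this. So $P(I=I')\to0$.

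With probability tending to one, the normalised weights other than the largest sum to at most $N\exp(-\sqrt d/\log N)$. Also $\max_j(|u_j|+|u_j'|)=O_p(\sqrt{\log N})$. Therefore

$$
D_d:=\frac{\widehat S-\widehat S'}{\sqrt d}=A_d+\zeta_I-\zeta'_{I'}+o_p(1),\qquad A_d=d^{-1/2}\sum_t\{\bar u(Y_t)-\bar u(Y_t')\}.
$$

Given $(Y,Y')$ and all the $l_j$, the law of $\zeta_I$ is within $o_p(1)$ in total variation of a fixed centred Gaussian law. The same holds for $\zeta'_{I'}$ given $(Y,Y')$ and the $l_j'$.

Any subsequence thus has a further subsequence along which $(A_d,S/\sqrt d,\zeta_I,\zeta'_{I'})$ converges in law to some $(A,Z,\zeta,\zeta')$. Each of $\zeta$ and $\zeta'$ is centred Gaussian and independent of $(A,Z)$. On $\{I\ne I'\}$, condition on the datasets, all $(l_j,l_j')$ and $\zeta'_{I'}$. By (9), $\zeta_I$ then has a uniformly bounded density. Hence $\sigma_*^2:=E(\zeta-\zeta')^2>0$, and Fatou's lemma gives

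$$
\liminf ED_d^2\ge2\operatorname{Var}\bar u+\sigma_*^2.
$$

Pass to a further subsequence on which $ED_d^2$ is bounded or tends to infinity. The variables $S^2/d$ are uniformly integrable. In the bounded case, it follows that $E(D_dS/\sqrt d)\to E(AZ)=\operatorname{Cov}(\bar u,s)$, and so

$$
\limsup\operatorname{eff}(\widehat S)\le\frac{\operatorname{Cov}(\bar u,s)^2}{\|s\|^2(\operatorname{Var}\bar u+\sigma_*^2/2)}.
$$

In the other case, $D_d/(ED_d^2)^{1/2}$ has unit norm and tends to zero in probability. Its inner product with $S/\sqrt d$ then tends to zero, and so does the efficiency. Finally, $\bar u\in\mathcal K_1$ gives the second inequality of the theorem. ∎

## C Proof of Theorem 3.1

Let $\Lambda(\beta,b;y)=\log E_q\exp(\beta L+bU)$ for a block $y$. We first show that, for some $\eta>0$ independent of $d$, this function is analytic on

$$
\Omega\times\{|b|<\eta\},\qquad\Omega=\{\beta\in\mathbb C:\operatorname{dist}(\beta,[0,1])<\eta\}.
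$$

We also show that on this set $|\Lambda|\le Cd$, and that changing one $y_t$ changes $\Lambda$ by at most $C$. The argument is a complex version of filter contraction, as used by Han and Marcus (2006).

*The forward recursion.* Let $g$ and $f$ be the transition and measurement densities, and put

$$
\psi_t(x,x')=\log g(x'\mid x)+\beta\log f(y_t\mid x')+b\,\partial_\theta\log\{g(x'\mid x)f(y_t\mid x')\}.
$$

Use the initial density in place of $g$ when $t=1$, and set $\psi_{d+1}=0$. By (C3) there is a $K$ with $|\psi_t|\le K$ and $|\operatorname{Im}\psi_t|\le K\eta$ whenever $\eta\le1$. Define

$$
(T_th)(x')=\log\int e^{\psi_t(x,x')+h(x)}\lambda(dx),\qquad h_0=0,\qquad h_t=T_th_{t-1}.
$$

Then $\Lambda=h_{d+1}$.

Write $\operatorname{osc}h=\sup_{x,x'}|h(x)-h(x')|$. Let $\mathcal D$ be the convex set of bounded complex $h$ with $\operatorname{osc}\operatorname{Im}h\le\epsilon$. For $h\in\mathcal D$, the imaginary part of the exponent lies in an interval of length $\epsilon'=\epsilon+2K\eta$. If $\epsilon'<1$, the integral has modulus at least $\cos\epsilon'$ times the integral of the modulus. We take the logarithm whose imaginary part lies in that interval. This choice is analytic.

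*Contraction.* The derivative of $T_t$ at $h$ sends $k$ to $\int k\,d\pi_{x'}$. Here $\pi_{x'}$ is the complex measure of total mass one proportional to the integrand. In variation norm it is within $C\epsilon'$ of the probability measure $\pi^0_{x'}$ formed from the real parts. Also $\pi^0_{x'}\ge e^{-4K}\pi^0_{x''}$ for all $x',x''$.

So on $\mathcal D$, the Lipschitz constant of $T_t$ for $\operatorname{osc}$ is at most $1-e^{-4K}+C\epsilon'$. For small $\epsilon'$ this is below $\alpha=1-e^{-4K}/2$. Comparing $h$ with $\operatorname{Re}h$ gives

$$
\operatorname{osc}\operatorname{Im}T_th\le\alpha\epsilon+2K\eta\le\epsilon,
$$

once $\eta$ is small relative to $\epsilon$. Hence every $h_t$ lies in $\mathcal D$, and $\Lambda$ is analytic. The supremum norms of $\operatorname{Re}h_t$ and $\operatorname{Im}h_t$ grow by at most a constant per step, so $|\Lambda|\le Cd$.

Changing $y_t$ changes $h_t$ by a bounded amount. For $j\ge t$, the resulting difference $k_j$ in $h_j$ satisfies

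$$
\operatorname{osc}k_j\le C\alpha^{j-t},\qquad\sup|k_{j+1}|\le\sup|k_j|+C\operatorname{osc}k_j.
$$

The second inequality holds because each $\pi_{x'}$ has mass one and bounded variation. Summing over $j$ bounds the change in $\Lambda$.

*Variance.* The transition density is bounded below. The model can therefore be generated from independent innovations so that, at each time and with fixed probability, the state is redrawn from $\lambda$. Resampling one innovation changes the observations only until the next such redraw, a geometric number of steps later. The Efron–Stein inequality gives $E|\Lambda-E\Lambda|^2\le Cd$.

By Cauchy's formula in $b$, the function

$$
\Phi(\beta)=d^{-1/2}\{\partial_b\Lambda(\beta,0;Y)-E\,\partial_b\Lambda(\beta,0;Y)\}
$$

is analytic on $\Omega$ with values in $L^2$, and is bounded uniformly in $d$. Fisher's identity gives $\Phi(1)=S/\sqrt d$. Moreover, $\sqrt d\,\Phi^{(j)}(0)$ equals $E(\widehat k_{(j,1)}\mid Y)$ up to a constant.

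*Extrapolation.* Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real, and $\varphi(z_0)=1$ for some $z_0\in(0,1)$. The Taylor polynomial of $\Phi\circ\varphi$ of degree $m-1$, evaluated at $z_0$, has the form $\sum_{j<m}a_j\Phi^{(j)}(0)$. The $a_j$ are real and depend only on $m$ and $\eta$. By Cauchy's estimates, this sum is within $Cz_0^m$ of $\Phi(1)$ in $L^2$.

Put $\Psi=\sum_{j<m}a_j\widehat k_{(j,1)}$. Since $|\Lambda|\le Cd$, each conditional cumulant of $V_1$ is $O(d)$. Its central moments of order $2j$ are therefore $O(d^j)$. By (8),

$$
\operatorname{Var}(\Psi-S)\le Cz_0^{2m}d+C_md^m/N.
$$

Finally, $\operatorname{eff}(\Psi)\ge\operatorname{corr}^2(\Psi,S)\ge1-\operatorname{Var}(\Psi-S)/ES^2$. Take $\rho=z_0^2$. ∎

## D Proofs of results in Section 4

### D.1 Theorem 4.1

Let $I_0(x)$ be the mean of $e^{xy}$ under the arcsine law. The measurement density is $e^{xy}/I_0(x)$, and the latent density is proportional to $e^{\theta x}I_0(x)$. The marginal density of $y$, relative to the arcsine law, is proportional to $\sinh(\theta+y)/(\theta+y)$. Thus

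$$
\ell=xy-\log I_0(x),\qquad u=x,\qquad s(y)=\coth y-\frac1y=\sum_{k\ge1}\frac{2y}{y^2+\pi^2k^2}.
$$

Each $\kappa_\nu$ is a polynomial of degree at most $|\nu|$, and (C1)–(C3) hold.

(a) The function $\ell$ is not additive, and no nonzero combination of $\ell$ and $u$ is a function of $y$ alone. Since $\bar u=0$, Theorem 2.2 gives $\operatorname{eff}(\widehat S)\to0$.

By symmetry, $\kappa_{(1,1)}(y)=y\operatorname{Var}X$, so $y\in\mathcal K_2$. The series shows that $s(y)/y$ decreases in $|y|$, from $1/3$ to $\coth1-1>14/45$. Hence $|s-y/3|\le|s|/14$, and $e_2\ge1-1/196$.

(b) For $a>0$ put $\rho_a=\sqrt{1+a^2}-a$, and let $T_j$ be the Chebyshev polynomials. Taking the real part of $z/(1+z^2)$ at $z=\rho_ae^{i\arccos y}$ gives

$$
\frac{2y}{y^2+a^2}=\frac4{\sqrt{1+a^2}}\sum_{j\ge0}(-1)^j\rho_a^{2j+1}T_{2j+1}(y).
$$

The signs do not depend on $a$. For odd $j$, the coefficient of $T_j$ in $s$ therefore has modulus at least $4\rho_\pi^j/\sqrt{1+\pi^2}$. The $T_j$ are orthogonal under the arcsine law, and the density of $Y_1$ relative to that law is bounded below. Using the odd $j\in\{m+1,m+2\}$, the squared distance from $s$ to the polynomials of degree at most $m$ is at least $c\rho_\pi^{2m}$.

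(c) Theorem 3.1 gives $\alpha(\delta)=O\{\log(1/\delta)\}$. Conversely, suppose $N=\lceil d^\alpha\rceil$ attains $1-\delta$. Apply Theorem 2.1(a) with $m=\lfloor\alpha\rfloor+1$. By (b), $\delta\ge c\rho_\pi^{2\alpha+2}$, which is the required lower bound on $\alpha$. ∎

### D.2 Theorem 4.2

Write $(X_1,X_2)$ and $(Y_1,Y_2)$ for the latent and observed pairs of one series. Each component of $v$ is affine in $(y_1^2,y_2^2)$. The coefficients are smooth in $x$ and have all moments under a Gaussian proposal. The observed pair has all moments and a continuous positive density on $\mathbb R^2$. So (C2) and the moment condition in (C1) hold, and every $\mathcal K_m$ consists of polynomials in $(y_1^2,y_2^2)$.

Under the model, $Z=(X_1+X_2)/2$ is $N(0,a)$ and is independent of $(X_1-X_2,\varepsilon_1,\varepsilon_2)$. Shifting $\theta$ has the same effect on the observations as shifting $Z$. Hence $s=E(Z\mid Y_1,Y_2)/a$, which is centred and square-integrable.

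The statistic $T=(\log Y_1^2+\log Y_2^2)/2$ has $E(Ts)=1$. Its variance is $a+\pi^2/4$, because $\operatorname{Var}\log\varepsilon_1^2=\pi^2/2$. Thus (C1) holds and

$$
\|s\|^2\ge(a+\pi^2/4)^{-1}.\tag{10}
$$

Let $P$ be a polynomial in $(Y_1^2,Y_2^2)$. Then $p(Z)=E(P\mid Z)$ is a polynomial in $e^Z$, and

$$
Ep(Z)^2\le EP^2,\qquad E(Ps)=E\{Zp(Z)\}/a=Ep'(Z).
$$

We expand $p$ in the orthogonal polynomials of the lognormal law, the Stieltjes–Wigert polynomials. Put $\varrho=e^{-a}$ and $M_k=\exp(kZ-k^2a/2)$. Then $EM_kM_l=\varrho^{-kl}$ and $E(dM_k/dZ)=k$. For a polynomial $h(t)=\sum_kc_kt^k$, write $h[M]=\sum_kc_kM_k$. It follows that

$$
E(h[M]M_l)=h(\varrho^{-l}),\qquad E(dh[M]/dZ)=h'(1).
$$

Take $h_j(t)=\prod_{l=0}^{j-1}(t-\varrho^{-l})$. The variables $h_j[M]$, $j\ge0$, form an orthogonal basis of the polynomials in $e^Z$. We have $h_0'=0$, and for $j\ge1$,

$$
Eh_j[M]^2=h_j(\varrho^{-j})=\varrho^{-j^2}\prod_{l=1}^j(1-\varrho^l),\qquad h_j'(1)^2=\varrho^{-j(j-1)}\prod_{l=1}^{j-1}(1-\varrho^l)^2.
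$$

The Cauchy–Schwarz inequality gives

$$
\frac{\{E(Ps)\}^2}{EP^2}\le\sum_{j\ge1}\frac{\varrho^j}{1-\varrho^j}\prod_{l=1}^{j-1}(1-\varrho^l)\le\frac\varrho{1-\varrho}+\sum_{j\ge2}\varrho^j=\frac{\varrho(1+\varrho)}{1-\varrho}.
$$

This bounds $\|\Pi_ms\|^2$ for every $m$. Any polynomial $N$ is $o(d^m)$ for some $m$, so (10) and Theorem 2.1(a) complete the proof. ∎
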